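# Buffered Aloha with *K*-Exponential Backoff: Throughput Near One and Polynomial Delay with a Logarithmic Cutoff Phase

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper analyzes buffered Aloha networks with *K*-Exponential Backoff without assuming independent queues. There are $n$ nodes with identical Bernoulli input rates, and a head-of-line packet that has collided $i$ times is sent with probability $q^{\min(i,K)}$. For any fixed $0<q<\lambda_0<1$, we prove that a cutoff phase $K\ge C_0(q,\lambda_0)\ln n$ stabilizes every aggregate input rate between $\lambda_0$ and $1-2q^{K/4}$, with mean queueing delay at most $q^{-3K}$. The maximum stable throughput therefore tends to one, rather than to the predicted $e^{-1}$, and such rates can be carried with delay polynomial in $n$. For fixed $q$, the logarithmic order of $K$ is necessary.

We also prove stability at all rates up to $1-2q^{K/4}$, including those below $q$, for both the retransmission-probability-based and the contention-window-based models. This requires $K$ to exceed a threshold depending on $n$ and $q$, for which no logarithmic bound is claimed.

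*Index Terms*—Slotted Aloha, exponential backoff, cutoff phase, stability, queueing delay, capture, contention window

## I. INTRODUCTION

Practical implementations of exponential backoff stop reducing the retransmission probability after some number $K$ of collisions. Lee and Dai [1-2] studied the role of this cutoff phase in buffered Aloha by decomposing the network into independent queues. In their analysis, a larger $K$ raises the maximum stable throughput toward $e^{-1}$, at a price in delay. They also observed that a single node may capture the channel for a long time, and that the queues become correlated under heavy traffic. What the coupled network can carry with a finite cutoff phase was left undetermined.

Rigorous work on exponential backoff has concentrated on $K=\infty$. With an infinite population, Aldous [3] proved Binary Exponential Backoff ($q=1/2$) unstable at every positive rate, and Goldberg and Lapinskas extended this to monotone backoff rules [4] and then to all of them [5]. With $n$ buffered nodes, stability was established at aggregate input rates $n^{-O(\log n)}$ [6], and later at rates of order $n^{-3/4-\varepsilon}$ [7]. Håstad, Leighton and Rogoff [8] proved that it is unstable at any rate above $1/2$ when $n$ is large. They reached all rates below one by changing to superlinear polynomial backoff, with a proof based on capture.

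For saturated nodes, capture and related forms of metastability were proved in [9-10]. For a finite cutoff phase, the closest work is [11], whose queueing model and simulations show that small networks can come close to ideal scheduling. We know of no earlier proof that *K*-Exponential Backoff with a fixed $q$ stabilizes arbitrarily large buffered networks at a constant rate.

It will be shown in this paper that a cutoff phase of order $\ln n$ brings the maximum stable throughput arbitrarily close to one, with polynomial delay. The result applies to aggregate input rates that exceed $q$ by a fixed margin. For $q=1/2$, every fixed rate in $(1/2,1)$ is thus stabilized in large networks, although the untruncated protocol is unstable at each of them.

Capture lasts for a long time once all the other nodes are in deep phases. The difficulty is to reach that situation, because prescribing the behavior of all $n$ nodes has exponentially small probability, and empty nodes keep returning in phase 0. Two facts overcome this. First, a channel that is busy noticeably more than a fraction $q$ of the time drives all nodes but one into deep phases within polynomial time. Second, a channel that stays less busy than this makes all queues long, which in turn forces it to be busy.

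Section II presents the throughput and delay results for a logarithmic cutoff phase, with the two facts above proved in the appendices. Section III covers low input rates and contention windows, using a larger cutoff phase. Section IV concludes.

## II. THROUGHPUT AND DELAY OF *K*-EXPONENTIAL BACKOFF

We use the model of [1-2]. Each of $n\ge2$ nodes has an infinite FIFO buffer and independent Bernoulli arrivals of rate $\lambda=\hat\lambda/n$, with $0<\hat\lambda<1$. At the beginning of a slot, node $i$ has $Q_i$ packets and phase $k_i\in\{0,\dots,K\}$. If it is nonempty, it sends its head-of-line (HOL) packet with probability $q^{k_i}$. A lone transmission succeeds and resets the phase to 0. A collision changes the phase of each sender to $\min(k_i+1,K)$. Empty nodes have phase 0.

The network is *stable* if the mean time to reach the empty state is finite from every state. Its steady-state mean queueing delay is denoted by $\mathrm E[T]$.

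**Theorem 1.** *Let $0<q<\lambda_0<1$. There is a constant $C_0=C_0(q,\lambda_0)$ such that, for all $n\ge2$, $K\ge C_0\ln n$ and*
$$\lambda_0\le\hat\lambda\le1-2q^{K/4},\tag{1}$$
*the network is stable and $\mathrm E[T]\le q^{-3K}$.*

Throughout, we write
$$b=1/q,\quad M=b^K,\quad w_i=b^{k_i},\quad H=M^{1.4},\quad \Theta=M^{1.12},\quad \gamma=0.01.$$
Numbers of slots are rounded up. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $q$ and $\lambda_0$, which may change from line to line.

### A. Wasted Slots and Queueing Delay

A slot is *wasted* if it contains no success. It suffices to show that few slots are wasted when one node, called $A$, has an infinite queue.

**Lemma 1.** *Suppose that $Q_A=\infty$ and that from every state there is a stopping time $\sigma$ with the following properties. The mean waste before $\sigma$ is at most $B$, where $B\ge M$. With probability at least $p$, the $H$ slots starting at $\sigma$ contain at most $M$ wasted slots. If $6B/(pH)\le M^{-1/4}$ and $\hat\lambda\le1-2M^{-1/4}$, then the original network is stable and*
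$$\mathrm E[T]\le4nM^{9/4}/\hat\lambda.\tag{2}$$

Proof: Divide time into rounds. A round runs until $\sigma$ and then for $H$ more slots, but is cut short when $M+1$ of these have been wasted. Its mean waste is at most $3B$. Let $u=M^2$ and $\varepsilon=M^{-1/4}$. At most $2u/H$ uncut rounds can start within $u$ slots, so the mean number of rounds started is at most $2u/(pH)$. The mean waste in $u$ slots is thus at most $\varepsilon u$.

In the original network, let $Q$ and $Q'$ be the total backlog now and $u$ slots later. If $Q\ge nu$, some node acts as $A$ throughout these slots. Hence
$$\mathrm E[Q'-Q]\le-\varepsilon u+u\,1\{Q<nu\},\qquad \mathrm E[(Q'-Q)^2]\le3u^2.$$
The empty state is reachable from every state, so Foster's criterion gives stability. The drift of $Q^2$ is at most $-2\varepsilon uQ+4nu^2$, so the steady-state mean of $Q$ is at most $2nu/\varepsilon$. Little's law gives (2). □

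### B. Drift of the Mean Backoff Times

In a given slot, let $a_i$ indicate that node $i$ transmits, $o_i$ that some other node transmits, and $s_i=a_i(1-o_i)$ that $i$ succeeds. The slot is *busy* if anyone transmits, and *idle* otherwise. Define
$$\xi=b\cdot1\{\text{busy}\}-1.$$
Its average is positive exactly when more than a fraction $q$ of the slots are busy.

Let $\Delta$ denote the increment over one slot, with expectations conditioned on the current state. Below the cutoff, a nonempty node has $\Delta w_i=a_iw_i(bo_i-1)+s_i$. Since $a_i$ has mean $1/w_i$ and is independent of $o_i$, every nonempty node satisfies
$$\mathrm E[\Delta w_i]=\mathrm E\big[\xi-(b-1)s_i-(b-1)o_i1\{k_i=K\}\big],\qquad \mathrm E|\Delta w_i|\le b.\tag{3}$$
Potentials built from backoff times go back to [6, 8]. We use the following consequences of (3) and of symmetry.

**Lemma 2.** *(a) If $S$ is a set of nonempty nodes and $V=\min_{i\in S}w_i$, then $\mathrm E[\Delta V]\le\mathrm E[\xi-(b-1)\sum_{i\in S}s_i]$.*

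*(b) Let $j\ne i$ be nonempty, $k_i<K$, and $z=(w_i-w_j)^+$. Then*
$$\mathrm E[\Delta z]\ge(b-1)\,1\{Q_i>0\}\,\mathrm E[s_j],\qquad \mathrm E[\Delta(z^2)]\ge cz.$$
*Moreover, $\mathrm E[\Delta z]\ge c$ if $k_i=k_j\ge1$.*

*(c) Suppose that $i$ and $j$ are in the same phase and each holds more than $d$ packets. Their numbers of deliveries $D_i,D_j$ in the next $u$ slots satisfy $\Pr\{D_i\ge d\}\le2\Pr\{D_j\ge d\}$.*

Proof: (a) Let $j$ attain the minimum. If another node of $S$ succeeds, then $j$ was silent, so $w_j\ge b$ and $V$ falls by at least $b-1$. Thus $\Delta V\le\Delta w_j-(b-1)\sum_{i\in S\setminus\{j\}}s_i$. Apply (3).

(b) If $z=0$, a success of $j$ while $i$ is nonempty makes $z\ge b-1$. If $z>0$, then $\Delta z\ge\Delta w_i-\Delta w_j+(b-1)s_i$, because a success of $i$ requires $w_j\ge b$. Together with (3), this proves the first inequality.

When $z>0$, we have $z\ge(1-q)w_i$, and any transmission of $i$ changes $z$ by at least $cz$. Hence $\mathrm E[(\Delta z)^2]\ge cz$, which gives the second inequality.

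Finally, let $w_i=w_j=w\ge b$ and condition on the remaining nodes. With probability at least $(1-q)/w$, either $j$ succeeds (if they are silent) or $i$ collides without $j$ (if they are not). In both cases $z$ becomes at least $cw$.

(c) Until one of the two nodes has delivered $d$ packets, both are nonempty and their transmissions are exchangeable. Each is therefore equally likely to be the first to do so within $u$ slots. □

### C. Emergence of Capture

From here to the end of the proof of Theorem 1, let $n$ and $C_0$ be large. In particular, the finitely many polynomials in $n$ and $K$ that occur below are all at most $M^\gamma$.

A state is *quiet* if all nodes except one, the *owner*, are nonempty and have $w_i\ge n^4$. No condition is imposed on the owner. The next two lemmas are proved in Appendices I and II.

**Lemma 3.** *Let $0<\delta<\min(1,b-1)$. There is a constant $C_\delta$, and for all large $n$ an integer $L\in[n^6,n^{C_\delta}]$, with the following property. If $M\ge n^{C_\delta}$ and $\hat\lambda\ge q$, then from any initial state*
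$$\mathrm E\sum_{t<L}\xi_t\ge\delta L\quad\Longrightarrow\quad \mathrm E\big[\text{number of quiet slots before }L\big]\ge q^2\delta^2L/16 .$$

**Lemma 4.** *Let $Q_A=\infty$ and $\hat\lambda\ge\lambda_0$. Let $\tau$ be the first slot in which $A$ transmits in a quiet state. From every initial state, $\Pr\{\tau<2\Theta\}\ge c$.*

We also need a quantitative form of the capture argument of [9]. Suppose that all nodes are nonempty and that only node $h$ is in phase 0. A *lapse* is a slot in which another node transmits while $h$ is not in phase 0. Observe the network until a lapse occurs, $h$ empties, or $u$ slots have passed. Let $G_t=\sum_{i\ne h}1/w_i(t)$, and let $U$ be the initial value of $\sum_{i\ne h}w_i^{-1/2}$.

**Lemma 5.** *During this observation,*
$$\Pr\{\text{lapse}\}\le C(U^2+n^2u/M^2),\qquad \mathrm E\sum_tG_t\le n(K+u/M),$$
*and the mean waste is at most $(b+1)\,\mathrm E\sum_tG_t$.*

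Proof: Before a lapse, every transmission of the other nodes fails, so $G_t$ never increases. Each of them spends a mean time of at most $b^k$ in phase $k<K$. This bounds $\mathrm E\sum G_t$, and also gives
$$\mathrm E\sum_tw_i(t)^{-2}\le C/w_i(0)+u/M^2.$$
Node $h$ collides in slot $t$ with probability at most $G_t$. It then needs $b$ slots on average to retransmit, and a lapse occurs in these with probability at most $bG_t$. This bounds the waste, and shows that $\Pr\{\text{lapse}\}\le b\,\mathrm E\sum G_t^2$. Minkowski's inequality completes the proof. □

Call a state *locked* if such a node $h$ holds at least $H$ packets and $U\le\varepsilon_0$, where $\varepsilon_0$ is a small constant. By Lemma 5, the next $H$ slots then contain at most $M$ wasted slots with probability at least $1/2$.

Proof of Theorem 1: Let $Q_A=\infty$. If $A$ succeeds in a quiet state, a lock follows within $C$ slots with probability at least $c/n$. Indeed, if the owner $h$ is not $A$, give it an arrival if it is empty. Then let it collide with $A$ until $w_h\ge4/\varepsilon_0^2$, with $A$ retransmitting alone in the next slot each time.

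We cover the quiet slots by disjoint *episodes*, each starting at the first quiet slot not yet covered. We claim that each episode satisfies
$$\Pr\{\text{lock during the episode}\}\ge M^{-\gamma}\Pr\{A\text{ transmits during the episode}\}.\tag{4}$$
If the owner is $A$, is empty, or is in a positive phase, let the episode last $C+1$ slots. Then $A$ succeeds in the first slot with probability at least $c/w_A$, and (4) holds.

Otherwise the owner $h\ne A$ is in phase 0 with $\ell\ge1$ packets. If $\ell\ge H$, the state is already locked. If $\ell<H$, put $g=\min(\ell,M)$. The episode consists of the observation of Lemma 5 with $u=20\ell$, followed by $g+C$ slots. Node $A$ transmits in it with probability at most $\min(1,C\ell/w_A)$.

The observation has mean length at most $2\ell$, because $\lambda\le1/n$ and $G_t\le n^{-3}$. By Lemma 5, (3) and Markov's inequality, with probability at least $1/2$ it ends with $h$ empty and with final values
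$$G\le20nK/g,\qquad w_A'\le C(w_A+\ell).$$
For the bound on $G$, note that $\ell G\le\sum_{t<\ell}G_t$ when $h$ has emptied.

Thereafter, as long as the other nodes are silent, $h$ transmits only immediately after an arrival. Consider any of the next $\lceil g/(40nK)\rceil$ slots. With probability at least $c/w_A'$, the first transmission by a node other than $h$ occurs in that slot and is a success of $A$. These events are disjoint and $w_A'\le M$. A lock therefore has probability at least $c\min(1,\ell/w_A)/(n^2K)$, which proves (4).

Let $\sigma$ be the first lock or, if earlier, the first time from $2\Theta$ on at which no episode is in progress. Summing (4) over the episodes begun before $\sigma$ and using Lemma 4, we find that the state at $\sigma$ is locked with probability at least $cM^{-\gamma}$. By Lemma 5, the mean waste before $\sigma$ is at most
$$2\Theta+Cn(K+H/M)+M+C\le3\Theta.$$
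Lemma 1 applies with $B=3\Theta$ and $p=cM^{-\gamma}$, since $B/(pH)\le CM^{-0.27}$. The bound (2) is at most $M^3$.

The finitely many small values of $n$ are covered by Theorem 3 below after enlarging $C_0$. The proof of that theorem uses only Lemma 1. □

### D. Choice of the Cutoff Phase

With $K=\lceil C_0\ln n\rceil$, Theorem 1 gives a delay polynomial in $n$. Only an upper bound on the population is needed, since one value of $K$ serves all $2\le n\le e^{K/C_0}$. The order of $K$ cannot be reduced.

**Theorem 2.** *If $nq^K\ge1$ and $\hat\lambda>nq^K\exp(1-nq^K)$, the network is not stable. For fixed $q$ and $\hat\lambda$, stability therefore requires $K\ge\log_{1/q}n-O(1)$.*

Proof: With saturated nodes, the total attempt rate $G$ is at least $nq^K$, and a success has probability at most $Ge^{1-G}<\hat\lambda$. The phases form a finite chain with one recurrent class, since all nodes can reach phase $K$ together. By symmetry, each node has a long-run service rate below $\lambda$. From a state with sufficiently long queues, there is thus a positive probability that no queue ever empties. Such states are reachable from the empty state. □

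## III. WINDOW-BASED *K*-EXPONENTIAL BACKOFF

Let $Y_k$ be the time from a collision that leaves a node in phase $k$ to its next transmission. It is geometric in the probability-based model. In the window-based model of [2], it is uniform on $\{1,\dots,W_k\}$ with $W_k=\lceil2/q^k\rceil-1$, and a fresh HOL packet is still sent at once. The state then includes the elapsed backoff times.

In both models, $\Pr\{Y_k=y\}$ is nonincreasing in $y$, and on the support
$$\Pr\{Y_k=y\}\le q^k,\qquad \Pr\{Y_k=y\mid Y_k\ge y\}\ge q^k/2.\tag{5}$$
These properties suffice for a direct capture argument in the spirit of [8].

**Theorem 3.** *For every $n\ge2$ and $0<q<1$, there is $K_0(n,q)$ such that both models are stable and satisfy (2) whenever $K\ge K_0$ and $0<\hat\lambda\le1-2q^{K/4}$.*

Proof: Here constants may depend on $n$. Let $Q_A=\infty$, and let $\sigma$ be the slot after the first success of $A$. By (5), in each slot this success is at least $1/(2M)$ times as likely as an idle slot. The mean number of idle slots before $\sigma$ is thus at most $2M$.

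To count collisions, fix the state at slot $t$. A nonempty node transmits at $t$ with some probability $\alpha_i$, and first transmits at $t+1$ with probability $\alpha_i'\le\min(\alpha_i,1/2)$. Given that two specified nodes transmit at $t$, each node independently stays silent at $t+1$ with probability at least $(1-q)/2$. Therefore
$$\Pr\{t+1\text{ is idle}\}\ge c\max_{i\ne j}\alpha_i\alpha_j\ge c'\Pr\{\text{collision at }t\}.$$
The mean waste before $\sigma$ is consequently at most $CM$.

Now restart the clock at $\sigma$. For $i\ne A$, let $t_{i,1}<t_{i,2}<\cdots$ be the times at which $i$ would transmit if it always failed. Put $N=M^{0.41}$ and $d_r=\lceil r^{1/4}\rceil$. Call transmission $(i,r)$ *late* if $r>r_0$, for a constant $r_0$. Consider three requirements:

1) $t_{i,N}>H$ for every $i$.

2) Each late transmission $(i,r)$ with $r\le N$ is more than $d_r$ slots from every other transmission $(i',r')$ with $r'\le r$.

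3) A copy of $Y_1$, reserved for the use of $A$ after the late transmission $(i,r)$, is at most $d_r$.

The first fails with probability tending to zero as $K\to\infty$, by (5). The other two fail with probability at most
$$\sum_{r_0<r\le N}\Big(n^2r(2d_r+1)q^{\min(r-1,K)}+n\Pr\{Y_1>d_r\}\Big).$$
This is below $1/4$ for large $r_0$ and $K$, because $N^{9/4}/M\to0$. We also require $A$ to draw a backoff of one slot after every collision with a transmission that is not late. This has conditional probability at least $(q^{nr_0}/2)^{nr_0}$.

On these events, $A$ collides with every transmission of the other nodes during $H$ slots, and at most $nNd_N\le M$ slots are wasted. Lemma 1 applies with $B=CM$ and a constant $p$. □

## IV. CONCLUSIONS

The maximum stable throughput of buffered Aloha with *K*-Exponential Backoff tends to one as the finite cutoff phase grows, in both backoff models. In the probability-based model with fixed $q$, a cutoff phase of order $\ln n$ is necessary and sufficient for large networks to carry a fixed rate in $(q,1)$, and it yields polynomial mean delay. Capture, which the decomposition approach leaves out, is what produces this throughput.

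The constant $C_0$ and the degree of the polynomial are large, so the results do not contradict the simulations in [2] with moderate $K$. It remains open whether a logarithmic cutoff phase suffices at rates $\hat\lambda\le q$, or with contention windows.

## APPENDIX I. PROOF OF LEMMA 3

Here constants may also depend on $\delta$, and $o(1)$ refers to $n\to\infty$. We first find a phase that few packets reach although the channel is busy. We then show that this forces quiet slots.

Let $\beta=q(1+\delta/2)$, and let $R$ be a large constant. Consider phases $k_0\le k\le k_1$, where $k_0=\lceil6\log_bn\rceil$ and $k_1=k_0+\lceil C'\ln n\rceil<K$. Let $L_k$ and $\ell_k$ be the largest powers of two not exceeding $Rb^k$ and $q\delta b^k/24$, respectively. Set $L=L_{k_1}$.

A *block* is a dyadic interval of $[0,L)$. It is *sparse* if its busy fraction is below $\beta$. It is *dense* if it lies in no sparse block, itself included. The maximal sparse blocks are disjoint, and the number of slots outside them is at least $\sum_t(1\{\text{busy}\}-\beta)$. By the hypothesis, the dense blocks of any given length have mean total length at least $q\delta L/2$.

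### A. A Phase That Few Packets Reach

For a block $I$ of length $L_k$, let $X_k(I)$ count the packets that are first transmitted in $I$ and enter phase $k$ within $Rb^k$ slots. Put $x_k(I)=X_k(I)Rb^k/L_k$, which lies between $X_k(I)$ and $2X_k(I)$. A node enters phase $k$ at most once more than it transmits in that phase, so $\mathrm E[x_k(I)]=O(n)$.

Call a block $I$ of length $L_{k+1}$ *regular* if $I$ and the next two blocks lie in $[0,L)$ and all their subblocks of length $\ell_k$ are dense. Take the packets counted by $X_k$ in the subblocks of $I$. Follow each from its entry into phase $k$ until it transmits, or until $Rb^{k+1}$ slots have passed since its first transmission. With $\beta'=q(1+\delta/4)$, define the martingale
$$\mu=\sum_t\sum_{i\text{ followed}}(a_i-q^k)(o_i-\beta').$$

In a slot with $N$ followed packets, each term has variance at most $q^k$. Two terms have covariance $q^{2k}(1-q^k)^2$ times the probability that all remaining nodes are silent. The variance of the increment is thus at most
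$$Nq^k+N^2q^{2k}(1-q^k)^N\le2Nq^k.$$
The Dubins–Savage inequality [12] states that a square-integrable martingale starting at zero, with cumulative conditional variance $\langle\mu\rangle$, satisfies $\Pr\{\sup_t(-\mu_t-\theta\langle\mu\rangle_t)>r\}\le1/(1+\theta r)$ for $\theta,r>0$. Let $\alpha(I)$ be this supremum with $\theta=q\delta/16$.

Suppose that $I$ is regular. A packet followed for $y$ slots has $\sum o_i\ge\beta y-3\ell_k$. If $\mu_i$ is its contribution to $\mu$, then
$$
\begin{aligned}
1\{\text{it collides}\}&=\beta'1\{\text{it transmits}\}+q^k\Big(\sum o_i-\beta'y\Big)+\mu_i\\
&\ge q(1+\delta/8)+(q\delta/8)q^ky+\mu_i .
\end{aligned}
$$
Here we used that a packet which does not transmit has $y\ge R(b-1)b^k-2$, so that $(q\delta/8)q^ky\ge1$ for large $R$. Sum over the packets and use $\langle\mu\rangle\le2q^k\sum y$. With $\bar x$ the average of $x_k$ over the subblocks of $I$, we obtain
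$$x_{k+1}(I)\ge(1+\delta/8)\bar x-2\alpha(I).\tag{6}$$

For a constant $m\ge1$, put $\psi(x)=\ln(1+x/m)$ and $\phi(x)=\min(1,x/m)$. Distinguishing whether $2\alpha(I)\le\delta\bar x/16$, we deduce from (6) that
$$\psi(x_{k+1}(I))\ge\psi(\bar x)+\frac{\delta}{64}\phi(\bar x)-2\psi\big(32\alpha(I)/\delta\big).\tag{7}$$
By the tail bound on $\alpha(I)$, the last term has mean at most some $\varepsilon_m$, where $\varepsilon_m\to0$ as $m\to\infty$, uniformly in $R$, $k$ and $n$.

Irregular dense blocks are rare. Such a block of length $L_{k+1}$ is either one of the last two, or it or one of its two successors meets a maximal sparse block $B$ with $|B|\ge\ell_k$. For given $B$ and $k$, there are at most three such dense blocks. Their total length, summed over all $k$, is therefore at most
$$\sum_k2L_{k+1}+\sum_B\ \sum_{k:\,\ell_k\le|B|}3L_{k+1}\le C_RL.\tag{8}$$

Let $\Psi_k=\mathrm E\sum_I(L_k/L)\psi(x_k(I))$, summed over dense blocks of length $L_k$, and define $\Phi_k$ likewise with $\phi$. Any block containing a dense block is dense. Apply (7) and Jensen's inequality to the regular blocks. For the irregular ones, use (8) and $\psi(x)\le2\ln n+x/n^2$. Summation over $k_0\le k<k_1$ gives
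$$\frac{\delta}{64}\sum_k\Phi_k\le\Psi_{k_1}+4C_R\ln n+(k_1-k_0)(\varepsilon_m+o(1)),$$
and $\Psi_{k_1}\le3\ln n$.

Choose $m$ with $\varepsilon_m\le q\delta^2/1024$. This choice does not depend on $R$. For any large $R$, a large enough $C'$ then gives a phase $k$ with $\Phi_k\le q\delta/4$. For this $k$,
$$\mathrm E\big[\text{total length of the dense blocks with }|I|=L_k,\ X_k(I)<m\big]\ge q\delta L/4.\tag{9}$$

### B. Drift of the Largest Backoff Time

Fix this $k$ and any block $I$ of length $L_k$. An HOL packet is *tracked* if its first transmission falls in $I$ and its phase is below $k$. Let $N$ be the number of tracked packets. The *leader* is one with the largest $w$, and $Z$ is this value, with $Z=0$ if $N=0$.

With $a,o$ the indicators of the leader,
$$\Delta Z\ge aZ(bo-1)-b^k1\{\text{the leader enters phase }k\}.$$
The martingale $\nu=\sum(aZ-1)(bo-1)$, taken over the slots of $I$ with $N\ge1$, has variance at most $b^{k+2}|I|$. Summing over $I$ gives
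$$\sum_{t\in I}\xi_t\le b^k(1+X_k(I))+|\nu|+bF+bF',\tag{10}$$
where $F$ counts successes of the leader and $F'$ counts untracked transmissions.

Packets first sent before $I$ make at most $nk$ transmissions below phase $k$. Hence $\mathrm E[F']\le n(k+R)$. Call a slot *clean* if the untracked packets have total attempt rate at most $n^{-4}$. The mean number of other slots is at most $n^5(k+R)=o(|I|)$.

Fix $\varepsilon>0$. Choose constants $w_*$ and $N_*$ with $1/w_*+(1-1/w_*)^{N_*}\le\varepsilon$. Call a slot *low* if $1\le N\le N_*$ and $Z\le w_*$. In any other slot, the leader succeeds with probability at most $\varepsilon$. We show in Part C that
$$\mathrm E[\text{number of low, nonquiet slots in }I]\le(\varepsilon+o(1))|I|.\tag{11}$$

A block counted in (9) has $\sum_{t\in I}\xi_t\ge\delta|I|/2$. By (10) and (11), $\delta|I|/2$ is then at most $b$ times its number of quiet slots, plus a nonnegative error of unconditional mean at most
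$$\big(2(1+m)/R+2b/\sqrt R+2b\varepsilon+o(1)\big)|I|.$$
Choose $\varepsilon$ and $R$ to make this at most $q\delta^2|I|/16$. Summing over the blocks and using (9) proves the lemma.

### C. Proof of (11)

Consider a clean, low, nonquiet slot at least $n^3$ slots before the end of $I$. We construct a stopping time $1\le\sigma\le n^3$ such that the next $\sigma$ slots contain on average at most $\varepsilon\mathrm E[\sigma]$ low slots. Covering all such slots by successive intervals of this kind gives (11).

Let $e$ be the number of empty nodes, and put $x_0=\varepsilon(1-q)/(2w_*)$.

*1) Many empty nodes: $e\ge x_0n$.* Consider the queue-free process with Poisson arrivals of rate $x_0q$, in which a packet that has collided $j$ times is sent with probability $q^j$. By [4, Theorem 2], a queue-free process with any rate in $(0,1)$ and nonincreasing transmission probabilities is not positive recurrent. It therefore spends a vanishing fraction of time in any finite set of states. Choose a constant $\sigma$ such that, started empty, it has at most $N_*$ packets, all with $w\le w_*$, in at most $\varepsilon\sigma/2$ of its first $\sigma$ slots on average.

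With probability $1-o(1)$, the first arrivals at the empty nodes during $\sigma$ slots can be coupled to contain this Poisson stream. Give corresponding packets the same backoff times. By induction, every collision in the queue-free process also occurs in the network. Each of its packets is thus present in the network in the same phase, and the required bound follows.

*2) Few empty nodes, and every node with a tracked packet holds at most $n^2$ packets.* Take $\sigma=n^3$. With probability at least $1-1/n$, no currently untracked packet is sent in these slots. Until one is, tracked packets come from at most $N_*n^2$ stored packets and from arrivals at no more than $x_0n+N_*$ nodes. Each spends a mean time of at most $w_*/(1-q)$ as an HOL packet with $w\le w_*$. The mean number of low slots is at most $(\varepsilon/2+o(1))\sigma$.

*3) Few empty nodes, and some node $h$ with a tracked packet holds more than $n^2$ packets.* If $N\ge2$, put $v=1$. If $N=1$, then $e\ge1$ because the slot is clean and not quiet, and we put $v=\lceil n/e\rceil$. We claim that with probability at least $c$, within $Cv$ slots some tracked node $i$ has
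$$w_i-w_h\ge cv,\qquad w_i\le Cv.\tag{12}$$

If $N\ge2$, let $h$ collide with another tracked node $i$, let no packet arrive, and let $h$ then transmit alone.

If $N=1$, let $h$ transmit at once. Let one empty node $i$ receive a packet within $v$ slots, while the other empty nodes receive none and the untracked packets stay silent for $Cv$ slots. This has probability at least $c$. After the $r$th collision between $i$ and $h$, require $i$ to wait more than $r$ slots and $h$ at most $r$ slots. These requirements hold for all $r$ with probability
$$\prod_{r\ge1}(1-q^r)^r\big(1-(1-q)^r\big)>0,$$
and they make $i$ fail every time. Its climb to $w_i\ge\max(v,b^2)$ has mean duration $O(v)$, so it is also completed in time with probability at least $c$ if $C$ is large. At that moment $w_h=b$, and (12) holds.

If (12) is not reached, stop after $Cv$ slots. Otherwise, continue until the packet of $i$ is delivered, or $w_i\ge n^{3/2}$, or $n^2/2$ further slots have passed. The last possibility has superpolynomially small probability, and $h$ stays nonempty throughout.

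By Lemma 2(b), $(w_i-w_h)^+$ is a submartingale, and it vanishes on delivery. For each $r$ with $Cv<b^r<n^{3/2}$, the packet therefore reaches phase $r+1$ with probability at least $cv/b^{r+1}$. It thus spends a mean time of at least $cv$ in phase $r$. There are at least $c\ln n$ such phases, so $\mathrm E[\sigma]\ge cv\ln n$. No slot is low while $w_i>w_*$, so the mean number of low slots is $O(v)$. This is at most $\varepsilon\mathrm E[\sigma]$ for large $n$. □

## APPENDIX II. PROOF OF LEMMA 4

We choose a large constant $R'$, then a small $\delta$, then a small $\eta$, and finally $n$ and $C_0$ large. Dependence on $\delta$ is shown by a subscript. A *frame* is an interval of $L$ slots, with $L$ from Lemma 3.

Call a state *cold* if $\Pr\{\tau<\Theta\}\le\eta$ from that state. Let $\zeta$ be the first time that the state is not cold. By the Markov property, it suffices to prove
$$\Pr\{\zeta\le\Theta\}\ge c.\tag{13}$$
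We show that a cold state must contain a short queue, whereas all queues become long if the state stays cold.

### A. Channel Usage in Cold States

Suppose that $\mathrm E\sum_{t<L}\xi_t\ge\delta L$. By Lemma 3 and (3), with probability at least $c_\delta$ the frame has at least $c_\delta L$ quiet slots and $w_A(t)\le C_\delta(w_A+L)$ throughout. In each quiet slot, $A$ transmits with probability $1/w_A(t)$. Hence $\Pr\{\tau<L\}\ge c_\delta L/(w_A+L)$. Since $\xi\le b$, every state satisfies
$$\mathrm E\sum_{t<L}\xi_t\le\delta L+C_\delta(w_A+L)\Pr\{\tau<L\}.\tag{14}$$

A success is *long* if the sender holds more than $3L$ packets. From a cold state, for $M\le u\le\Theta/2$,
$$\mathrm E\sum_{t<u}\xi_t\le2\delta u,\qquad \mathrm E[\text{number of long successes before }u]\le C\delta u.\tag{15}$$
For the first bound, sum (14) over consecutive frames that start no later than $\tau$. The last terms of (14) add up to at most $2C_\delta M\eta$, and the remaining slots contribute at most $b\eta u+O(L)$.

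For the second, open a frame after each long success that is not already in a frame. Apply Lemma 2(a) to the nodes holding at least $L$ packets when the frame opens. They include every node that can have a long success in it, and initially $V=1$. The frame thus has on average at most $\mathrm E\sum\xi_t/(b-1)$ long successes. There are at most $u/L+1$ frames, and we sum (14) as before.

### B. A Cold State Contains a Short Queue

Let $u_*=M/\delta$, and call a queue *short* if it has fewer than $2u_*$ packets. Suppose that a cold state has no short queue. All successes in the next $u_*$ slots are then long. By (15), these slots contain on average at most $C\delta u_*$ successes and at least $(1-q-2\delta)u_*$ idle slots.

Let $G=\sum_i1/w_i$. A success makes $1/G\le1$, and has probability at least $G\Pr\{\text{idle}\}$. A collision multiplies $1/G$ by at most $b$. Hence
$$\mathrm E[\Delta(1/G)]\le-\Pr\{\text{idle}\}+\Pr\{\text{success}\}+b\Pr\{\text{collision}\}/G.$$
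The last term is at most $b\min(G,1/G)$. It is therefore at most $(1-q)/4$ unless $c\le G\le C$. In that range a success has probability at least $c$, because after the first slot at most one node is in phase 0. Summing over the slots and using $1/G\le M$, we obtain
$$(1-q-2\delta)u_*\le M+C\delta u_*+(1-q)u_*/4+b.$$
This is false for small $\delta$.

### C. Returns to Low Phases

Let $J$ be a set of at most three nodes containing $A$, and put $\Omega=\sum_{i\in J}w_i$. Divide time into consecutive frames, and call a frame *shallow* if $\Omega\le L^2$ at its start. Let $\rho\le\Theta/2$ be a stopping time on the frame boundaries. Assume that each frame before $\rho$ starts no later than $\tau$, and with more than $L$ packets at every node of $J$. We claim that, from a cold state,
$$\mathrm E[\rho]\le C_1M+C_1LM^\gamma\,\mathrm E[\text{number of shallow frames before }\rho],\tag{16}$$
where $C_1$ depends only on $q$.

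Consider the concave function $f=\Omega^{1-\gamma}$. The node of $J$ with the largest $w$ succeeds with probability at least $\Pr\{\text{idle}\}/\Omega$. If $\Omega\ge12$, this reduces $\Omega$ by at least a quarter, and $f$ falls below its tangent by at least $cf$. Using (3) and $1\{\text{idle}\}=1-q-q\xi$, we get
$$\mathrm E[\Delta f]\le\Omega^{-\gamma}\big(C_2\mathrm E[\xi]-c_2\big)+C\,1\{\Omega<12\},$$
with positive constants $C_2,c_2$.

Within a frame, $\mathrm E|\Omega_t-\Omega_0|\le3bL$ and $|\Omega_t^{-\gamma}-\Omega_0^{-\gamma}|\le C|\Omega_t-\Omega_0|/\Omega_0$. In a frame that is not shallow, replacing $\Omega_t$ by $\Omega_0$ therefore causes a total error of at most $CL^2/\Omega_0=o(L\Omega_0^{-\gamma})$. By (14), for small $\delta$ the drift of $f$ over this frame is at most
$$-\tfrac12c_2L(3M)^{-\gamma}+C_\delta M^{1-\gamma}\Pr\{\tau\text{ falls in the frame}\}.$$
Over a shallow frame it is at most $3bL$. The probabilities sum in expectation to at most $\eta$, and $0\le f\le(3M)^{1-\gamma}$. Taking $\eta\le1/C_\delta$ proves (16).

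In a shallow frame we can prescribe a few slots at small cost. Phases with $w\ge n$ have total attempt rate at most one, and each packet makes $O(\ln n)$ transmissions in the other phases. The mean attempt rate over the first half of the frame is thus $O(\ln n)$. With probability at least $1/2$, this half contains a slot with total attempt rate at most $C\ln n$ and $\Omega\le CL^2$.

Starting at the first such slot, we use one of the two patterns below. Nodes outside $J$ are required to stay silent unless in phase 0, and only the stated arrival is allowed. Each pattern has probability at least $n^{-C_\delta}\ge M^{-\gamma}$ per shallow frame.

*1) Two nodes meet.* Let $J=\{i,j,A\}$, with the three nodes distinct. Let the senders from $J$ in five successive slots be
$$\{i,j,A\},\quad\{j\},\quad\{j,A\},\quad\{i\},\quad\{i,A\}.$$
This leaves $i$ and $j$ both in phase 1. Stop at the first frame boundary by which they have shared a phase, a condition for (16) fails, or less than a frame remains before time $u$. The mean number of shallow frames is at most $M^\gamma$, so $\mathrm E[\rho]\le2C_1M$. From a cold state, for $M\le u\le\Theta/2$,
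$$\Pr\{Q_i,Q_j>L\text{ and }k_i\ne k_j\text{ throughout }[0,u]\}\le\eta+3C_1M/u.\tag{17}$$

*2) A node reaches the cutoff.* From a cold state, every $i\ne A$ satisfies
$$\Pr\{i\text{ reaches phase }K\text{ within }CK^3M\text{ slots}\}\ge M^{-3\gamma}.\tag{18}$$
Take $J=\{A\}$. Let $A$ transmit in three successive slots, with an arrival at $i$ after the first. In the third slot, $A$ succeeds while $i$ is nonempty.

Let $\rho$ be the first frame boundary by which $i$ has reached phase $K$, $\tau$ has passed, or $4C_1M$ slots have elapsed. If the first of these has probability above $1/4$, then (18) holds. Otherwise $\mathrm E[\rho]\ge2C_1M$, and (16) gives at least $M^{1-\gamma}/L$ shallow frames on average.

Stop $z=(w_i-w_A)^+$ when $i$ reaches phase $K$. By Lemma 2(b), its mean at time $\rho$ is at least
$$(b-1)(M^{1-2\gamma}/L-1)\ge2M^{1-3\gamma}.$$
If $z>0$ and $k_i<K$ at that time, continue until the HOL packet of $i$ is delivered, it reaches phase $K$, or $K^3M$ more slots pass. The last event has probability at most $Ke^{-K^2}$. Since $z\le M$ is a submartingale that vanishes on delivery, (18) follows.

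### D. Growth of a Single Queue

Let $\Theta_2=M^{1.1}$. Suppose that a set $S\ni A$ of at least $cn$ nodes each hold at least $9\Theta_2$ packets, and let $i\notin S$. We prove that, from a cold state,
$$\Pr\{\text{queue }i\text{ is not short at any time in }[M^{1+\gamma},\ \min(\zeta,\Theta_2))\}\ge M^{-7\gamma}.\tag{19}$$
All successes of $S$ during the times considered below are long.

*1) Accumulating packets.* Bring $i$ to phase $K$ by (18). Put $t_0=\gamma KM(\ln b)/4$. Keeping $i$ silent for up to $2t_0$ slots has probability at least $M^{-\gamma}$. Conditionally on this, the other nodes evolve as a network without $i$. After $t_0$ slots, $i$ holds at least $2d$ packets with probability $1-o(1)$, where $d=\lambda t_0/4$.

If $K+1>|S|/2$, stop requiring silence at $t_0$. Otherwise we choose the release time so that many nodes of $S$ are likely to be in phase $K$.

For distinct $j,j'\in S$, put $z=(w_j-w_{j'})^+$. Let $\varphi(t)\le2M$ be the average of $\mathrm E[z+z^2/M]$ over ordered pairs. Let $r(t)$ be the mean fraction of $S$ in phase $K$. At least a fraction $1/(2K+2)$ of the pairs share a phase, and after the first slot no pair shares phase 0. Lemma 2(b), together with (3) for nodes in phase $K$, gives
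$$\varphi(t+1)-\varphi(t)\ge c/K+c\varphi(t)/M-Cr(t).$$
If $r(t)$ stayed below a small multiple of $1/K$, then $\varphi$ would exceed $2M$ within $CM\ln K\le t_0$ slots. Hence $r(t)\ge c/K$ at some deterministic $t\in[t_0,2t_0]$. Release $i$ then. With probability at least $c/K$, at least $cn/K$ nodes of $S$ are in phase $K$.

*2) Retaining packets.* Restart the clock at the release. We may assume that the state is cold, since otherwise the event in (19) already holds. Put $u_m=2^mR'M$. Let $F_1$ be the event that $i$ delivers at least $d$ packets before $u_2$. For $m\ge2$, let $F_m$ be the event that

- the state at $u_{m-1}$ is cold,
- $Q_i\ge\lambda u_{m-1}/4$ throughout $[u_{m-1},u_m]$, and
- $i$ delivers at least $\lambda u_m/16$ packets in $[u_m,u_{m+1})$.

We consider $m\le m_*$, where $m_*$ is the least index with $u_{m_*}\ge\Theta_2$.

If $K+1\le|S|/2$, average Lemma 2(c) over the nodes of $S$ in phase $K$ and apply (15). This gives
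$$\Pr\{F_1\}\le C\delta u_2K/(dn)\le C\delta R'.$$
If $K+1>|S|/2$, the first $\lceil d\rceil$ successes of $i$ are long, and (15) directly gives $\Pr\{F_1\}\le C\delta u_2/d\le C\delta R'$.

For $m\ge2$, condition on the history up to $u_{m-1}$ and take $j\in S\setminus\{A\}$. Use (17) to bound the probability that $F_m$ occurs without $i$ and $j$ sharing a phase by $u_m$. If they do share one, apply Lemma 2(c) at the first such time, with threshold $\lambda u_m/16$. Averaging over $j$ and using (15),
$$\Pr\{F_m\mid\text{history up to }u_{m-1}\}\le\eta+\frac{3C_1}{R'}+\frac{C\delta}{\lambda(|S|-1)}.$$
Our choice of constants makes all these bounds at most $1/20$.

Let $p_m$ be the probability that none of $F_1,\dots,F_m$ occurs. Since $F_{m-2}$ is determined by time $u_{m-1}$, we have $p_m\ge p_{m-1}-p_{m-2}/20$. Induction gives $p_m\ge0.9p_{m-1}$. Hence
$$p_{m_*}\ge0.9^{\,1+0.1\log_2M}\ge2M^{-2\gamma}.$$

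Except with probability at most $1/M$, node $i$ receives at least $\lambda t/2$ packets in the first $t$ slots for every $t\ge M$. Suppose that this holds and that no $F_m$ occurs. Induction on $m$ shows that, as long as the state stays cold, $i$ delivers at most $d+\lambda t/8$ packets by time $t$, and $Q_i(t)\ge\lambda t/4$ for $M\le t\le u_{m_*}$. Its queue is then not short from time $8u_*/\lambda$ on.

The preparation takes at most $CK^3M+2t_0+8u_*/\lambda\le M^{1+\gamma}$ slots. The probability of all the steps is at least $M^{-3\gamma}\cdot M^{-\gamma}\cdot(c/K)\cdot M^{-2\gamma}$, which proves (19).

### E. Proof of (13)

Start in a cold state. Put $\Theta_1=n^2\Theta_2$ and $\lambda_1=(q+\lambda_0)/2$. By (15), the mean number of deliveries in $\Theta_1$ slots is at most $q(1+2\delta)\Theta_1$. With probability at least $c$, there are thus at most $\lambda_1\Theta_1$ deliveries.

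With probability $1-o(1)$, each node receives $(1+o(1))\lambda\Theta_1$ packets. A node left with fewer than $10\Theta_2$ packets must then have delivered $(1-o(1))\lambda\Theta_1$ of them. Since $\lambda_1<\lambda_0\le\hat\lambda$, with probability at least $c$ there is a set $S\ni A$ of at least $cn$ nodes that each hold at least $10\Theta_2$ packets. This is the step that requires $\lambda_0>q$.

If $\zeta$ has not yet occurred, restart the clock and fix $i\notin S$. Divide the time before $\min(\zeta,\Theta_2)$ into trials. A trial runs for $M^{1+\gamma}$ slots and then until queue $i$ is short. By (19), each trial is the last with probability at least $M^{-7\gamma}$. Queue $i$ is therefore short in at most $M^{1+8\gamma}$ of these slots on average. The queues of $S$ are never short in this period.

By Part B, some queue is short in every slot before $\zeta$. Therefore
$$\mathrm E[\min(\zeta,\Theta_2)]\le nM^{1.08}\le\Theta_2/2,$$
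and $\zeta<\Theta_2$ with probability at least $1/2$. As $\Theta_1+\Theta_2\le\Theta$, (13) follows. □
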